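\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\iy}{\infty}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sle}{\leq_{\textnormal{st}}}
\newcommand{\nsle}{\nleqslant_{\textnormal{st}}}
\newcommand{\Msle}{\leq^*_{\textnormal{st}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prob}{P}
\newcommand{\el}{e_{\lambda}}
\newcommand{\PE}{\textnormal{P}_{\exp}(\R)}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rk}[theo]{Remark}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ex}[theo]{Example}
\newtheorem*{theo*}{Theorem}

\title[Iterated convolutions of measures with separated tails]{Stochastic domination for iterated convolutions of measures with separated tails}
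\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aubrun and Nechita proved that strict inequalities between the means and the Laplace transforms of $\mu$ and $\nu$ force $\nu^{*n}$ to dominate $\mu^{*n}$ stochastically for large $n$, if the measures are exponentially integrable and the endpoints of their supports are strictly ordered. We drop the integrability assumption, and ask only that the tails of $\mu$ and $\nu$ be separated, in a weak sense, by an \emph{eventually perfect} measure. This is a reverse doubling condition, satisfied by every unimodal density. For distinct exponentially integrable measures whose distribution functions cross finitely many times, the strict inequalities alone are then necessary and sufficient as soon as $\nu$ is eventually perfect. If the support of $\nu$ is not discrete, no weaker assumption on $\nu$ gives this conclusion for all such $\mu$. We also answer two questions of Aubrun and Nechita, on closure and on convexity, and describe the $\ell_1$-closure of multiple-copy majorization in infinite dimension.
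\end{abstract}
\maketitle

\section*{Introduction and notations}

Our starting point is the paper \cite{an}, in which Aubrun and Nechita use Cram\'er's theorem to compare $\mu^{*n}$ and $\nu^{*n}$ for stochastic domination. Their sufficient condition contains the inequalities $\min\mu<\min\nu$ and $\max\mu<\max\nu$. These are not necessary, and they exclude for instance every pair in which one measure is Gaussian. Our aim is to find out what should replace them. The relevant class of measures is introduced in Section \ref{sec:perfect}. In Section \ref{sec:results} we recall what is known and state our results. Theorem \ref{main} applies, without any moment assumption, to pairs whose tails are separated by a measure of this class. Theorems \ref{th-exp} and \ref{th-opt} identify the exponentially integrable $\nu$ with non-discrete support for which Laplace transforms decide the question, when the distribution functions cross finitely many times. The role of Cram\'er's theorem is taken over by a positivity result proved in Section \ref{sec:polya}, from which the theorems are deduced in Section \ref{sec:proofs}. Two questions left open in \cite{an} are settled in Section \ref{sec:geom}, and Section \ref{sec:inf} deals with majorization.

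Measures are finite positive Borel measures on $\R$. The set of probability measures is $\Prob(\R)$, and $\PE$ consists of those which integrate $\el(x)=\exp(\lambda x)$ for every $\lambda\in\R$. The endpoints of $\supp\mu$ are $\min\mu$ and $\max\mu$, and $U_I$ is the uniform probability on an interval $I$. We write $\rho\asymp\rho'$ if $C^{-1}\rho\leq\rho'\leq C\rho$ for some constant $C$. Let $F_\mu(x)=\mu(-\iy,x]$. For measures of equal mass, $\mu\sle\nu$ means $F_\mu\geq F_\nu$. This order is compatible with sums and with convolutions. As in \cite{an}, $\mu\Msle\nu$ means that $\mu^{*n}\sle\nu^{*n}$ for some $n\geq1$.

For a bounded Borel function $g$ we set $g*\rho(x)=\int g(x-y)\,d\rho(y)$ and, when it makes sense, $\widehat g(\lambda)=\int e^{\lambda x}g(x)\,dx$. A telescoping sum gives
\begin{equation}\label{telescope}
F_{\mu^{*n}}-F_{\nu^{*n}}=(F_\mu-F_\nu)*\sum_{j=0}^{n-1}\mu^{*j}*\nu^{*(n-1-j)}.
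\end{equation}
The quantile function $q_\mu:(0,1)\to\R$ of $\mu\in\Prob(\R)$ is defined by $q_\mu(u)\leq x\iff u\leq F_\mu(x)$. It is non-decreasing and left-continuous, and
\begin{equation}\label{quantile}
F_\mu(x)-F_\nu(x)=\int_0^1\big(\one_{q_\mu(u)\leq x}-\one_{q_\nu(u)\leq x}\big)\,du .
\end{equation}
If $\mu,\nu\in\PE$, or if $q_\mu\leq q_\nu$ near $0$ and near $1$, we may define
\begin{equation}\label{defL}
L_{\mu,\nu}(\lambda)=\int e^{\lambda x}\big(F_\mu(x)-F_\nu(x)\big)\,dx=\int_0^1\int_{q_\mu(u)}^{q_\nu(u)}e^{\lambda x}\,dx\,du\ \in(-\iy,+\iy].
\end{equation}
For $\mu,\nu\in\PE$ one has $\lambda L_{\mu,\nu}(\lambda)=\int\el\,d\nu-\int\el\,d\mu$, and $L_{\mu,\nu}(0)$ is the difference of the means.

\section{Eventually perfect measures}\label{sec:perfect}

A closed set is perfect when it has no isolated point. We need a quantitative version of this for measures, which also rules out lumps of mass that become more and more isolated at infinity. It is a one-scale form of the reverse doubling condition from analysis on metric spaces.

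\begin{defn}
Let $c>0$. A measure $\rho\neq0$ is \emph{$c$-perfect} if there are $a\in(0,c)$ and $C>0$ such that
\begin{equation}\label{perfect}
\forall x\in\R,\qquad \rho\{y:|y-x|\leq a\}\leq C\,\rho\{y:a<|y-x|\leq c\}.
\end{equation}
It is \emph{eventually perfect} if, for each $c>0$, some power $\rho^{*m}$ is $c$-perfect.
\end{defn}

\begin{lemma}\label{stable}
If $\rho$ is $c$-perfect, so are all measures $\rho'\asymp\rho$ and all convolutions $\rho*\pi$ with $\pi\neq0$. A sum of two $c$-perfect measures is $c$-perfect. The same statements hold for eventually perfect measures.
\end{lemma}

\begin{proof}
For $\rho'$, change $C$. For $\rho*\pi$, integrate \eqref{perfect} against $\pi$. For sums, note that \eqref{perfect} survives when $a$ decreases. Lastly, if $\rho^{*m}$ and $\pi^{*m}$ are $c$-perfect, so is each term in the binomial expansion of $(\rho+\pi)^{*2m}$.
\end{proof}

The class is large, as the next proposition shows.

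\begin{pr}\label{examples}
Let $\rho\neq0$ be a measure.
\begin{enumerate}
\item[(a)] Assume that $\supp\rho$ has no isolated point, and that $\rho$ has a monotone (possibly zero) density near $-\iy$ and near $+\iy$. Then $\rho$ is eventually perfect. This covers all unimodal densities.
\item[(b)] For every bounded interval $I$ of positive length, $\rho*U_I$ is eventually perfect.
\item[(c)] If $\supp\rho$ is compact, $\rho$ is eventually perfect if and only if neither $\min\rho$ nor $\max\rho$ is isolated in $\supp\rho$.
\end{enumerate}
\end{pr}

\begin{proof}
We first make an observation. Suppose that for each $x\in\supp\rho$ there is $y\in\supp\rho$ with $0<|y-x|<c$. Then, for $x$ in a given bounded set, \eqref{perfect} holds with suitable constants. If not, we find $x_k\to x$ violating it with $a=1/k$ and $C=k$. Then $x\in\supp\rho$, and the sets $\{z:1/k<|z-x_k|\leq c\}$ have measure tending to $0$. This is absurd, since for large $k$ they contain a fixed neighborhood of $y$.

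In case (a) it remains to treat large $|x|$. Take $a\leq c/3$. Monotonicity gives $\rho[x-a,x+a]\leq\rho[x-3a,x-a)$ near $+\iy$, and the mirror inequality near $-\iy$. Part (b) follows from (a), applied to $U_I$, and from Lemma \ref{stable}.

In case (c), if an endpoint is at distance more than $c$ from the rest of the support, the same is true for every $\rho^{*m}$, and \eqref{perfect} fails at that endpoint. For the converse we may assume $\min\rho=0$ and $\max\rho=1$. Choose $d\in\supp\rho\cap(0,c)$. The support of $\rho^{*m}$ contains $j+id$ for all integers $i,j\geq0$ with $i+j\leq m$. For large $m$ it therefore meets $(x,x+c)$ for all $x\in[0,m/2]$. In the same way it meets $(x-c,x)$ for all $x\in[m/2,m]$, and the observation applies to $\rho^{*m}$.
\end{proof}

Condition \eqref{perfect} will be used through a decomposition into the Bernoulli measures
\[\sigma_{d,\theta}=(1-\theta)\delta_0+\theta\delta_d.\]
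Such decompositions go back to Kolmogorov, see \cite{agkw}. What matters here is that the steps $d$ are small, while steps and weights stay away from $0$.

\begin{lemma}\label{bernoulli}
If $\rho$ is $c$-perfect, there are $b>0$ and $p\in(0,1)$ such that $\rho$ is a mixture of translates of the measures $\sigma_{d,\theta}$ with $d\in[b,2c]$ and $\theta\in\{p,1-p\}$.
\end{lemma}

\begin{proof}
Let $I_k=[ka-a/2,ka+a/2)$ and $A_k=\{y:a<|y-ka|\leq c\}$ for $k\in\Z$, so that $\rho(I_k)\leq C\rho(A_k)$. Consider on $\R^2$ the measure
\[ \Gamma=\sum_{k\,:\,\rho(I_k)>0}\frac{\rho_{|I_k}\otimes\rho_{|A_k}}{\rho(A_k)} . \]
It is carried by $\{a/2\leq|x-y|\leq c+a/2\}$ and its first marginal is $\rho$. A point belongs to at most $2c/a+1$ of the sets $A_k$, so the second marginal is at most $C'\rho$, with $C'=C(2c/a+1)$. Hence $\rho$ has a density $w$ with respect to the sum of the two marginals, with $(1+C')^{-1}\leq w\leq1$. In other words,
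\[ \rho=\int\big(w(x)\delta_x+w(y)\delta_y\big)\,d\Gamma(x,y). \]
Once normalized, the two weights lie in $[p,1-p]$, where $p=(2+C')^{-1}$. For $\theta$ in this interval, $\sigma_{d,\theta}$ is a convex combination of $\sigma_{d,p}$ and $\sigma_{d,1-p}$.
\end{proof}

When tails are heavy, only part of the Laplace transform is relevant. The following definition singles out that part.

\begin{defn}
For $\rho\neq0$, let $\gamma_+(\rho)\in[0,+\iy]$ be the infimum of the numbers $\gamma>0$ for which there is $C>0$ such that
\begin{equation}\label{decay}
\forall x\in\R,\ \forall r\geq C,\qquad \rho[x,x+1]\leq Ce^{\gamma r}\rho[x+r,x+r+C].
\end{equation}
Let $\gamma_-(\rho)$ be the same quantity for the image of $\rho$ under $x\mapsto-x$, and put
\[J(\rho)=\{\lambda\in\R:-\gamma_-(\rho)\leq\lambda\leq\gamma_+(\rho)\}.\]
\end{defn}

\begin{lemma}\label{lemmaJ}
If $\rho\in\PE$, then $J(\rho)=\R$. For any $\rho\neq0$, if $\rho'\asymp\rho$ and $\alpha$ has compact support, then $J(\alpha+\rho')\subset J(\rho)$.
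\end{lemma}

\begin{proof}
Assume \eqref{decay}, and apply it at a point $x_0$ with $\rho[x_0,x_0+1]>0$. We obtain $\kappa>0$ such that $\rho[y,y+C]\geq\kappa e^{-\gamma y}$ for large $y$. This is impossible in $\PE$. It also shows that \eqref{decay}, with a larger $C$, holds with $\alpha[x,x+1]$ on the left, since this quantity vanishes for large $|x|$. Thus \eqref{decay} passes to $\alpha+\rho'$. The argument for $\gamma_-$ is symmetric.
\end{proof}

\begin{ex}\label{ex-heavy}
Let $\rho\in\Prob(\R)$ have a unimodal density $f$, positive and differentiable near $+\iy$, with $f'/f\to0$ there. Then $\gamma_+(\rho)=0$. Indeed, $\varphi(x)=\rho[x,x+1]$ is unimodal, and for each $\gamma>0$ the function $e_\gamma\varphi$ is positive and non-decreasing on some $[K,+\iy)$. Therefore $\varphi(x+r)\geq e^{-\gamma r}\min(\varphi(x),\varphi(K))\geq e^{-\gamma r}\varphi(K)\varphi(x)$ for all $x\in\R$ and $r\geq0$.
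\end{ex}

\section{Stochastic domination for iterated convolutions}\label{sec:results}

In our notation, the main result of \cite{an} on measures reads as follows.

\begin{theo*}[{\cite[Proposition 2.5]{an}}]
Let $\mu,\nu\in\PE$ satisfy $L_{\mu,\nu}>0$ on $\R$, $\min\mu<\min\nu$ and $\max\mu<\max\nu$. Then $\mu^{*n}\sle\nu^{*n}$ for all large $n$.
\end{theo*}

Fritz \cite{fritz} gave an algebraic proof, and extended the result to compactly supported measures on preordered topological abelian groups. Mu, Pomatto, Strack and Tamuz \cite{mpst1} proved a counterpart for the Blackwell order on bounded experiments. Both results keep strict inequalities at the endpoints. For the weaker relation $\mu*\pi\sle\nu*\pi$, in which the catalyst $\pi$ is chosen freely, see also \cite{mpst2,pst}. In particular it is shown in \cite{pst} that a strict inequality between finite means suffices if $\pi$ may have heavy tails. In our problem there is no such freedom, and the shape of the tails of $\mu$ and $\nu$ has to enter.

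\begin{defn}\label{def-sep}
Let $\mu,\nu,\rho\in\Prob(\R)$. We say that $\rho$ \emph{separates the tails} of $\mu$ and $\nu$ if there are $u_0,u_1\in(0,1)$ such that
\[ q_\mu\leq q_\rho\leq q_\nu\quad\text{on }(0,u_0)\cup(u_1,1), \]
and each of these two intervals contains a point where $q_\mu\neq q_\nu$.
\end{defn}

The separation is weak: $\rho$ may be $\mu$ or $\nu$, and the three measures may coincide outside a bounded interval. Here is our main result.

\begin{theo}\label{main}
Let $\mu,\nu\in\Prob(\R)$, and assume that their tails are separated by an eventually perfect measure $\rho$.
\begin{enumerate}
\item[(a)] If $L_{\mu,\nu}>0$ on $J(\rho)$, then $\mu^{*n}\sle\nu^{*n}$ for all large $n$.
\item[(b)] If $\mu\Msle\nu$, then $L_{\mu,\nu}(\lambda)>0$ for every $\lambda$ such that $\int\el\,d\rho<+\iy$.
\end{enumerate}
In particular, if $\int\el\,d\rho<+\iy$ for all $\lambda\in J(\rho)$, the condition in \textnormal{(a)} is necessary and sufficient.
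\end{theo}

\begin{ex}
Suppose that $\nu$ itself separates the tails of $\mu$ and $\nu$. If $\nu$ is a Cauchy or Student law, Example \ref{ex-heavy} gives $J(\nu)=\{0\}$, so that $\mu\Msle\nu$ if and only if $\int(F_\mu-F_\nu)>0$. If $\nu$ is a Pareto or log-normal law, $\mu\Msle\nu$ if and only if $L_{\mu,\nu}>0$ on $(-\iy,0]$.
\end{ex}

If there is some room between the tails, neither regularity nor integrability is needed.

\begin{cor}\label{gap}
Let $\mu,\nu\in\Prob(\R)$ satisfy
\begin{equation}\label{eq-gap}
\liminf_{u\to0}\big(q_\nu(u)-q_\mu(u)\big)>0\quad\text{and}\quad\liminf_{u\to1}\big(q_\nu(u)-q_\mu(u)\big)>0 .
\end{equation}
Then $\mu\Msle\nu$ if and only if $L_{\mu,\nu}>0$ on $\R$, and in that case $\mu^{*n}\sle\nu^{*n}$ for all large $n$.
\end{cor}

The inequalities $\min\mu<\min\nu$ and $\max\mu<\max\nu$ imply \eqref{eq-gap}, so this corollary already contains the theorem of Aubrun and Nechita.

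In $\PE$, the ordering of the tails can often be read from the Laplace transforms. Let us say that $\mu$ and $\nu$ \emph{cross finitely many times} if $\R$ is a finite union of intervals on each of which $F_\mu-F_\nu$ is either non-negative or non-positive.

\begin{theo}\label{th-exp}
Let $\mu,\nu\in\PE$ be distinct, and assume that one of them is eventually perfect.
\begin{enumerate}
\item[(a)] If $\mu$ and $\nu$ cross finitely many times, then
\[ \mu\Msle\nu\iff L_{\mu,\nu}>0\text{ on }\R\iff\mu^{*n}\sle\nu^{*n}\text{ for all large }n. \]
\item[(b)] In general, $\mu\Msle\nu$ if and only if $L_{\mu,\nu}>0$ on $\R$ and, for some $m\geq1$, the measures $\mu^{*m}$ and $\nu^{*m}$ cross finitely many times.
\end{enumerate}
\end{theo}

For example $\nu$ may be Gaussian or uniform. The condition on crossings cannot be omitted, see Remark \ref{rk-cross}. The other assumption is the best possible, except perhaps for discrete supports.

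\begin{theo}\label{th-opt}
Let $\nu\in\Prob(\R)$ be a measure which is not eventually perfect, and whose support has an accumulation point in $\R$. There is a probability measure $\mu\asymp\nu$, equal to $\nu$ outside a bounded interval, such that $\mu$ and $\nu$ cross finitely many times, $L_{\mu,\nu}>0$ on $\R$, and $\mu^{*n}\nsle\nu^{*n}$ for every $n\geq1$.
\end{theo}

Thus, for $\nu\in\PE$ with non-discrete support, the equivalences of Theorem \ref{th-exp}(a) hold for every $\mu\in\PE\setminus\{\nu\}$ crossing $\nu$ finitely many times \emph{if and only if} $\nu$ is eventually perfect. We make no such claim for discrete supports, although Corollary \ref{gap} and Remark \ref{rk-lattice} apply to them.

\section{Convolution powers as catalysts and P\'olya's theorem}\label{sec:polya}

In view of \eqref{telescope}, we want to know when a function becomes non-negative after convolution with a high power of a measure.

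\begin{defn}
A bounded Borel function $g$ \emph{has positive ends}, at $s$ and $t$, if on each of the half-lines $(-\iy,s)$ and $(t,+\iy)$ it is non-negative and has a positive (possibly infinite) integral.
\end{defn}

If $|g|\leq M$ and $\lambda>0$, then
\begin{equation}\label{ends}
e^{-\lambda t}\,\widehat g(\lambda)\geq\int_t^{+\iy}g-\frac M\lambda,\qquad e^{\lambda s}\,\widehat g(-\lambda)\geq\int_{-\iy}^sg-\frac M\lambda ,
\end{equation}
where the first inequality only requires $g\geq0$ on $(t,+\iy)$, and the second one $g\geq0$ on $(-\iy,s)$. All our approximation arguments rest on the next lemma.

\begin{lemma}\label{fatou}
Let $g$ have positive ends at $s$ and $t$, with $\widehat g>0$ on a closed set $J\subset\R$. Let $(g_k)$ be uniformly bounded Borel functions tending to $g$ almost everywhere, with $g_k\geq0$ on $(-\iy,s-\e_k)\cup(t+\e_k,+\iy)$ and $\e_k\to0$. Then, for large $k$, $g_k$ has positive ends and $\widehat{g_k}>0$ on $J$.
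\end{lemma}

\begin{proof}
The function $g$ still has positive ends if $s$ is slightly decreased and $t$ slightly increased, so we may assume $\e_k=0$. By Fatou's lemma, the integrals of $g_k$ on the two half-lines are bounded away from $0$ for large $k$. By \eqref{ends}, there is then $\Lambda$ such that $\widehat{g_k}(\lambda)>0$ for $|\lambda|\geq\Lambda$ and $k$ large. If the lemma failed, we would have along a subsequence $\widehat{g_k}(\lambda_k)\leq0$ with $\lambda_k\to\lambda\in J$. The negative parts of the functions $e_{\lambda_k}g_k$ are uniformly bounded and supported in a fixed compact set. Fatou's lemma gives $\widehat g(\lambda)\leq0$, a contradiction.
\end{proof}

We shall use the one-variable case of a classical theorem \cite{polya}.

\begin{theo*}[P\'olya]
If a real polynomial $P$ is positive on $(0,+\iy)$, then $(1+z)^NP(z)$ has non-negative coefficients for all large $N$.
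\end{theo*}

The statement extends at once to Laurent polynomials and, by rescaling $z$, to the multiplier $(1-\theta+\theta z)^N$ with $0<\theta<1$. Discretization and positive polynomials were used by Turgut \cite{turgut} to build catalysts for majorization. A sign condition at the ends appears in the continuous analogue, due to Katkova and Vishnyakova \cite{kv}, of a related theorem of Fekete and P\'olya. In the following proposition the multiplier is a power of a prescribed measure.

\begin{pr}\label{positivity}
Let $\pi$ be an eventually perfect measure. Let $g$ be a bounded Borel function with compact support, continuous almost everywhere, with positive ends, and such that $\widehat g>0$ on $J(\pi)$. Then $g*\pi^{*N}\geq0$ on $\R$ for some $N$.
\end{pr}

\begin{proof}
\emph{Step 1: reduction to the case $\widehat g>0$ on $\R$.} Let $g$ have positive ends at $s$ and $t$, and write $\gamma_\pm=\gamma_\pm(\pi)$. Suppose that $\gamma_+<+\iy$. By continuity there are $\gamma'>\gamma>\gamma_+$ such that $\widehat g>0$ on $I=\{\lambda\in\R:-\gamma_-\leq\lambda\leq\gamma'\}$. The measure $\pi$ satisfies \eqref{decay} for this $\gamma$ and some $C$. Take $T$ so large that $T-C$ lies to the right of $s$ and of $\supp g$, and for $r>\max(C,1)$ put
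\[ \phi=\one_{[T-C,T]},\qquad\psi_r=\one_{[T+r-1,T+r]}. \]
Inequality \eqref{decay} at $x=y-T-r$ says that $\psi_r*\pi(y)\leq Ce^{\gamma r}\phi*\pi(y)$.

By \eqref{ends}, $\widehat g/\widehat\phi$ tends to $+\iy$ at $-\iy$. Hence there is $\e>0$ with $\widehat g>\e\widehat\phi$ on $I$. The function
\[ g_1=g-\e\phi+\e C^{-1}e^{-\gamma r}\psi_r \]
has positive ends at $s$ and $T$, and satisfies $g_1*\pi\leq g*\pi$ and $\widehat{g_1}>0$ on $I$. Moreover, for all $\lambda\geq\gamma'$,
\[ e^{-\lambda T}\widehat{g_1}(\lambda)\geq-\|g-\e\phi\|_{L^1}+\e C^{-1}e^{-\gamma r}e^{\gamma'(r-1)}, \]
which is positive if $r$ is large. Replacing $g$ by $g_1$, we may assume that $\widehat g(\lambda)>0$ for all real $\lambda\geq-\gamma_-$. If $\gamma_-<+\iy$, the mirror image of this construction then gives $\widehat g>0$ on $\R$.

\emph{Step 2: Bernoulli measures with nearly equal steps.} The upper semicontinuous functions $g^c(x)=\inf_{|y|<3c}g(x+y)$ tend to $g$ almost everywhere as $c\to0$. By Lemma \ref{fatou} we can fix $c>0$ such that $\widehat{g^c}>0$ on $\R$. Given $d\in(0,2c]$, define
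\[ v_k=\inf\{g(y):|y-kd|<d\},\qquad P(z)=\sum_{k\in\Z}v_kz^k. \]
This is a Laurent polynomial. Since $v_k\geq g^c(x)$ whenever $|x-kd|\leq d/2$, we have
\[ P(e^{\lambda d})\int_{-d/2}^{d/2}e^{\lambda x}dx\geq\widehat{g^c}(\lambda)>0\qquad(\lambda\in\R). \]
Choose $m$ such that $\pi^{*m}$ is $c$-perfect, and let $b,p$ be given by Lemma \ref{bernoulli} for this measure. By P\'olya's theorem there is $n=n(d)\geq1$ such that $(1-\theta+\theta z)^nP(z)$ has non-negative coefficients for both $\theta\in\{p,1-p\}$. We claim that, for such $\theta$,
\begin{equation}\label{local}
g*\sigma_{d_1,\theta}*\dots*\sigma_{d_n,\theta}\geq0\quad\text{if }d_1,\dots,d_n\in V_d:=\Big(d-\frac d{2n},\,d+\frac d{2n}\Big).
\end{equation}
Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with parameter $\theta$, and $S$ their sum. Given $x$, pick $k$ with $|x-kd|\leq d/2$. The point $x-\sum\xi_id_i$ is at distance less than $d$ from $(k-S)d$, so that
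\[\mathbf E\,g\Big(x-\sum\xi_id_i\Big)\geq\mathbf E\,v_{k-S}.\]
The right-hand side is the coefficient of $z^k$ in $(1-\theta+\theta z)^nP(z)$, and \eqref{local} follows.

\emph{Step 3: conclusion.} Cover $[b,2c]$ by the intervals $V_d$ with $d$ in a finite set $E$, and let $K=2\sum_{d\in E}n(d)$. The measure $\pi^{*mK}$ is a mixture of translates of products $\sigma_{d_1,\theta_1}*\dots*\sigma_{d_K,\theta_K}$, with $d_i\in[b,2c]$ and $\theta_i\in\{p,1-p\}$. By the pigeonhole principle, each product contains, for some $d\in E$, $n(d)$ factors with a common $\theta$ and with steps in $V_d$. By \eqref{local}, its convolution with $g$ is non-negative. Hence $g*\pi^{*mK}\geq0$.
\end{proof}

\section{Proof of the theorems}\label{sec:proofs}

In this section $X=q_\mu$, $Y=q_\nu$ and $h=F_\mu-F_\nu$. For a Borel set $B\subset(0,1)$, we denote by $X[B]$ the image under $X$ of the Lebesgue measure on $B$, and similarly for other quantile functions. To prove Theorem \ref{main}(a), we move $\mu$ up and $\nu$ down until both are eventually perfect and their difference has compact support.

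\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $Z=q_\rho$, and let $u_0,u_1$ be as in Definition \ref{def-sep}. If $u_0\geq u_1$ then $\mu\sle\nu$, so we assume $u_0<u_1$. Put $s=Y(u_0)$ and $t=X(u_1)$. The integrand in \eqref{quantile} is negative only if $Y(u)\leq x<X(u)$, which forces $u_0\leq u\leq u_1$ and $s\leq x\leq t$. Moreover, by left-continuity,
\[ \int_{-\iy}^sh\geq\int_0^{u_0}(Y-X)>0,\qquad\int_t^{+\iy}h\geq\int_{u_1}^1(Y-X)>0 . \]
So $h$ has positive ends at $s$ and $t$.

We first extract a compactly supported part. Let
\[ B_k=[u_0,u_1]\cup\{u\in[1/k,1-1/k]:Y(u)-X(u)\geq1/k\}. \]
These sets increase, and their union contains $\{X\neq Y\}$. The functions $F_{X[B_k]}-F_{Y[B_k]}$ are obtained by restricting the integral \eqref{quantile} to $B_k$. Thus they tend to $h$ and are non-negative on $(-\iy,s)\cup(t,+\iy)$. Using Lemma \ref{fatou}, fix $B=B_k$ which meets both $(0,u_0)$ and $(u_1,1)$ in sets of positive measure, and such that the compactly supported measures $\alpha=X[B]$ and $\beta=Y[B]$ satisfy
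\[ \widehat{F_\alpha-F_\beta}>0\quad\text{on }J(\rho). \]
Since $X$ and $Y$ are non-decreasing and $Y\geq X+1/k$ on $B\setminus[u_0,u_1]$, we have $\min\alpha<\min\beta$ and $\max\alpha<\max\beta$. Therefore $F_\alpha-F_\beta$ has positive ends at $\min\beta$ and $\max\alpha$.

Next we make room for a small copy of $Z[B]$. For $\delta\in(0,1)$, let $B^-$ and $B^+$ be the leftmost and the rightmost parts of $B$ with Lebesgue measure $\delta|B|$. If $\delta$ is small, $B^-\subset(0,u_0)$ and $B^+\subset(u_1,1)$. By the separation hypothesis and the monotonicity of $Z$,
\[ X[B^-]\sle Z[B^-]\sle\delta Z[B]\sle Z[B^+]\sle Y[B^+]. \]
On the complement of $B$ we also have $X[B^c]\sle Z[B^c]\sle Y[B^c]$. Define
\[ \rho'=Z[B^c]+\delta Z[B],\qquad\alpha'=X[B\setminus B^-]*U_{[0,\delta]},\qquad\beta'=Y[B\setminus B^+]*U_{[-\delta,0]}, \]
and $\mu'=\alpha'+\rho'$, $\nu'=\beta'+\rho'$. Adding the above inequalities gives $\mu\sle\mu'$ and $\nu'\sle\nu$. Since $\delta\rho\leq\rho'\leq\rho$, Lemma \ref{stable} and Proposition \ref{examples}(b) show that $\mu'$ and $\nu'$ are eventually perfect. By Lemma \ref{lemmaJ}, $J(\mu')$ and $J(\nu')$ are contained in $J(\rho)$.

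The function $g=F_{\mu'}-F_{\nu'}=F_{\alpha'}-F_{\beta'}$ has compact support and bounded variation. It is non-negative to the left of $\min\beta-\delta$ and to the right of $\max\alpha+\delta$, and it tends to $F_\alpha-F_\beta$ almost everywhere as $\delta\to0$. By Lemma \ref{fatou} again, we can fix $\delta$ such that $g$ has positive ends and $\widehat g>0$ on $J(\rho)$. Proposition \ref{positivity} provides $N$ with
\[ g*(\mu')^{*N}\geq0\quad\text{and}\quad g*(\nu')^{*N}\geq0. \]
Write \eqref{telescope} for $\mu'$ and $\nu'$. If $n\geq2N$, every term has $j\geq N$ or $n-1-j\geq N$, and is therefore non-negative. We conclude that $\mu^{*n}\sle(\mu')^{*n}\sle(\nu')^{*n}\sle\nu^{*n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Suppose that $\mu^{*n}\sle\nu^{*n}$, $\int\el\,d\rho<+\iy$ and $L_{\mu,\nu}(\lambda)\leq0$. The negative part $h^-$ has compact support, so $\el h$ is integrable. By separation, $\el$ is integrable for $\mu$ if $\lambda\geq0$, and for $\nu$ if $\lambda\leq0$. As $L_{\mu,\nu}(\lambda)$ is finite, \eqref{defL} shows that it is integrable for both. Let $\pi$ be the sum in \eqref{telescope}. Then $\el\pi$ is a finite nonzero measure, and
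\[ (\el h)*(\el\pi)=\el\,(F_{\mu^{*n}}-F_{\nu^{*n}})\geq0. \]
The integral of this function is $L_{\mu,\nu}(\lambda)\int\el\,d\pi\leq0$, so it vanishes almost everywhere. Hence the Fourier transform of $\el h$ vanishes near $0$. The positive measures $\el h^+dx$ and $\el h^-dx$ thus have the same Fourier transform near $0$. The second one has compact support, so they have the same moments and are equal. This gives $h=0$, whereas $\mu\neq\nu$ by Definition \ref{def-sep}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gap}]
Choose $\e>0$ such that $Y\geq X+\e$ near $0$ and near $1$. The measure $\rho=\mu*U_{[0,\e]}$ is eventually perfect, and it separates the tails because $X\leq q_\rho\leq X+\e$. Sufficiency follows from Theorem \ref{main}(a). For necessity we need only consider those $\lambda$ for which $L_{\mu,\nu}(\lambda)<+\iy$. Near $0$ and $1$, the inner integral in \eqref{defL} is at least $e^{\lambda X(u)}\int_0^\e e^{\lambda x}dx$. So $\el$ is integrable for $\mu$, hence for $\rho$, and Theorem \ref{main}(b) applies.
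\end{proof}

\begin{proof}[Proof of Theorem \ref{th-exp}]
By \eqref{telescope}, $L_{\mu^{*n},\nu^{*n}}$ and $L_{\mu,\nu}$ have the same sign at every point. Also $\mu^{*n}\neq\nu^{*n}$, by injectivity of the Laplace transform. So if $\mu^{*n}\sle\nu^{*n}$, then $L_{\mu,\nu}>0$ on $\R$, and $F_{\mu^{*n}}-F_{\nu^{*n}}$ does not change sign. This proves necessity in (a) and (b). Sufficiency in (b) follows from (a) applied to $\mu^{*m}$ and $\nu^{*m}$.

Assume now that $\mu$ and $\nu$ cross finitely many times and that $L_{\mu,\nu}>0$ on $\R$. By Theorem \ref{main}(a), it is enough to show that each of $\mu$ and $\nu$ separates the tails. There are points $s$ and $t$ where $h\neq0$, such that $h$ does not change sign on $(-\iy,s]$, nor on $[t,+\iy)$. As $h$ is right-continuous, we may increase $s$ a little and assume that $h$ has a nonzero integral on both half-lines. Both signs are positive, for otherwise \eqref{ends} applied to $-h$ would contradict $L_{\mu,\nu}>0$.

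Choose $u_0\in(F_\nu(s),F_\mu(s))$ and $u_1\in(F_\nu(t),F_\mu(t))$. Note that $h(Y(u))\geq0$ implies $F_\mu(Y(u))\geq u$, that is $X(u)\leq Y(u)$. If $u>u_1$, then $Y(u)>t$, and so $X(u)\leq Y(u)$. If $u<u_0$, either $Y(u)\leq s$ and the same argument applies, or $X(u)\leq s<Y(u)$. Finally $X\leq s<Y$ on $(F_\nu(s),u_0)$ and $X\leq t<Y$ on $(u_1,F_\mu(t))$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-opt}]
Let $c>0$ be such that no power of $\nu$ is $c$-perfect. Near an accumulation point of $\supp\nu$, choose disjoint compact intervals $I_1<I_2<I_3<I_4$ of positive $\nu$-measure, all contained in an interval of length $c$. Let $\kappa_i=\nu_{|I_i}/\nu(I_i)$, and for $\delta\geq0$
\[ g_\delta=F_{\kappa_1}-(1+\delta)F_{\kappa_2}+(1+\delta)F_{\kappa_3}-F_{\kappa_4}. \]
This function is monotone across each $I_i$, and its values on the five complementary intervals are $0,1,-\delta,1,0$. It has positive ends at $\min I_2$ and $\max I_3$, and $g_0\geq0$. By Lemma \ref{fatou} we can fix $\delta>0$ with $\widehat{g_\delta}>0$ on $\R$. For small $\e>0$,
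\[ \mu=\nu+\e\big(\kappa_1-(1+\delta)\kappa_2+(1+\delta)\kappa_3-\kappa_4\big) \]
is a probability measure with $\mu\asymp\nu$ and $h=\e g_\delta$. Only the last assertion of the theorem remains to be checked.

Suppose that $\mu^{*n}\sle\nu^{*n}$. By \eqref{telescope}, $g_\delta*\pi\geq0$ for a measure $\pi\asymp\nu^{*(n-1)}$. Let $[x_0-a,x_0+a]$, with $a>0$, lie strictly between $I_2$ and $I_3$. The function $g_\delta$ equals $-\delta$ on this interval, is at most $1$, and vanishes outside $[x_0-c,x_0+c]$. Thus for every $x\in\R$
\[ 0\leq g_\delta*\pi(x_0+x)\leq-\delta\,\pi\{y:|y-x|\leq a\}+\pi\{y:a<|y-x|\leq c\}. \]
So $\pi$ is $c$-perfect. By Lemma \ref{stable} so is $\nu^{*n}$, contrary to the choice of $c$.
\end{proof}

\begin{rk}\label{rk-lattice}
There is a version for the integers, which covers Poisson and binomial laws. Let $\mu,\nu,\rho$ be carried by $\Z$, let $\rho$ separate the tails, and assume that $\rho\{k\}\leq C(\rho\{k-1\}+\rho\{k+1\})$ for all $k$. If $L_{\mu,\nu}>0$ on $\R$, then $\mu^{*n}\sle\nu^{*n}$ for all large $n$.
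\end{rk}

\begin{proof}
Construct $\rho',\alpha',\beta'$ and $g$ as for Theorem \ref{main}(a), with $\R$ in place of $J(\rho)$ and without the uniform factors. Then $g$ is constant on each $[k,k+1)$, so $\sum g(k)z^k>0$ for $z>0$. The measure $\rho'$ satisfies \eqref{perfect} with $c=3/2$ and $a=1/4$, and the proof of Lemma \ref{bernoulli} then produces only the step $d=1$. P\'olya's theorem gives $g*(\rho')^{*N}\geq0$ for some $N$. For small $\delta$, the measures $\alpha'$ and $\beta'$ have the same supports as $\alpha$ and $\beta$. Corollary \ref{gap}, applied after normalization, gives $K$ such that $(\alpha')^{*j}\sle(\beta')^{*j}$ for $j\geq K$. For $n\geq K+N$ the binomial expansions of $(\alpha'+\rho')^{*n}$ and $(\beta'+\rho')^{*n}$ are then ordered term by term, the terms with $j<K$ being handled by \eqref{telescope}.
\end{proof}

\section{Geometry and topology of the sets $D(\nu)$}\label{sec:geom}

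For $\nu\in\PE$, let $D(\nu)=\{\mu\in\PE:\mu\Msle\nu\}$. Following \cite{an}, we use the weakest topology $\tau$ on $\PE$ making $\mu\mapsto\int f\,d\mu$ continuous for all continuous $f$ of at most exponential growth. The closure of $D(\nu)$ is identified in \cite[Section 3]{an} when $\min\nu>-\iy$, and the remaining case is left open there. The same description is valid in general.

\begin{theo}
For every $\nu\in\PE$, the $\tau$-closure of $D(\nu)$ is $\{\mu\in\PE:L_{\mu,\nu}\geq0\text{ on }\R\}$.
\end{theo}

\begin{proof}
This set is closed, and it contains $D(\nu)$ by \eqref{telescope}. Let $\mu$ belong to it, and write $X=q_\mu$, $Y=q_\nu$. Letting $\lambda\to+\iy$ shows that $\max\mu\leq\max\nu$. For $0<\e<1/2$, let $\mu_\e$ have the quantile function
\[ X_\e(u)=\begin{cases}\min(X(u),Y(u))-\e&\text{if }u\leq\e,\\ X(u)-\e&\text{if }\e<u\leq1-\e,\\ X(1-\e)-\e&\text{if }u>1-\e.\end{cases} \]
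Since $|X_\e|\leq|X|+|Y|+|X(1/2)|+1$, we have $\mu_\e\in\PE$, and $\mu_\e\to\mu$ for $\tau$ by dominated convergence. The pair $(\mu_\e,\nu)$ satisfies \eqref{eq-gap}, and $L_{\mu_\e,\nu}>L_{\mu,\nu}\geq0$ because $X_\e<X$. By Corollary \ref{gap}, $\mu_\e\in D(\nu)$.
\end{proof}

The closure is therefore convex. Aubrun and Nechita also raise the question whether $D(\nu)$ itself is convex. They give a counterexample only outside $\PE$, based on distinct measures with the same convolution square \cite[Proposition 3.7]{an}. The answer is negative in $\PE$ too.

\begin{pr}\label{notconvex}
There are $\mu,\nu\in\PE$ with $\mu^{*2}\sle\nu^{*2}$ and $\frac12(\mu+\nu)\notin D(\nu)$. In particular $D(\nu)$ is not convex.
\end{pr}

\begin{proof}
For $k\geq1$, let $a_k=(k+2)!$ and $w_k=w\exp(-a_k^2)$. (Widely spaced blocks are also used in \cite[Proposition 3.6]{an}.) Put
\[ G_k=\{a_k-k,\dots,a_k-1\}\cup\{a_k+k\},\qquad\alpha=\sum_kw_k\delta_{a_k},\qquad\beta=\sum_kw_k\sum_{j\in G_k}\delta_j, \]
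where $w$ is such that $\omega=\alpha+\beta$ has mass $1$. For $i\leq j$ we have $a_i+a_j=(a_i+i)+(a_j-i)\in G_i+G_j$, so $\beta^{*2}-\alpha^{*2}$ is a positive measure. The measures
\[ \mu=\alpha+\beta*\delta_{-1},\qquad\nu=\beta+\alpha*\delta_{-1} \]
belong to $\PE$ and satisfy $\nu^{*2}-\mu^{*2}=(\beta^{*2}-\alpha^{*2})*(\delta_0-\delta_{-2})$. Hence $\mu^{*2}\sle\nu^{*2}$.

We claim that $\omega*\kappa\notin D(\nu)$ for every probability measure $\kappa$ on $[-2,0]$ with $\max\kappa=0$. This is enough, since $\frac12(\mu+\nu)=\omega*\frac12(\delta_0+\delta_{-1})$.

Fix $n\geq1$, take $k>2n$, and let $y=(n-1)(a_k+k)+a_k$. Consider a sum of $n$ points of $\supp\omega$. If one of them exceeds $a_k+k$, the sum is at least $a_{k+1}-k-1\geq ka_k\geq y+k$. If all of them equal $a_k+k$, the sum is $y+k$. In the other cases the sum is at most $y$, with equality only when one point is $a_k$ and the others are $a_k+k$. Now $\nu$ is obtained from $\omega$ by moving each $a_j$ one unit to the left. Therefore
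\[ \nu^{*n}(y-1,+\iy)\leq\omega^{*n}[y+k,+\iy). \]
On the other hand, since $k>2n$,
\[ (\omega*\kappa)^{*n}(y-1,+\iy)\geq\omega^{*n}[y+k,+\iy)+\omega^{*n}\{y\}\,\kappa^{*n}(-1,0]. \]
The last term is positive, so $(\omega*\kappa)^{*n}\nsle\nu^{*n}$.
\end{proof}

\begin{rk}\label{rk-cross}
In this example, $\chi=\omega*U_{[-2,0]}$ is eventually perfect and $\chi\sle\frac12(\mu+\nu)$, so that $L_{\chi,\nu}\geq\frac12L_{\mu,\nu}>0$ on $\R$. Yet $\chi\notin D(\nu)$, by the claim. Theorem \ref{th-exp} is therefore false without the condition on crossings.
\end{rk}

\section{Infinite dimensional majorization}\label{sec:inf}

Let $P_\iy$ be the set of non-negative sequences with sum $1$. For $x,y\in P_\iy$, the majorization $x\prec y$ means that, for each $k$, the sum of the $k$ largest coordinates of $x$ is at most the corresponding sum for $y$. Set
\[ M_\iy(y)=\{x\in P_\iy:x^{\otimes n}\prec y^{\otimes n}\text{ for some }n\geq1\}. \]
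If $\|x\|_p\leq\|y\|_p$ for all $p>1$ and $x$ has finite entropy, then by \cite[Theorem 6.1]{an} this relation holds between suitable finitely supported approximations of both $x$ and $y$. With infinitely supported approximations of $x$, we can keep $y$ fixed and remove the entropy assumption.

\begin{theo}
For every $y\in P_\iy$, the $\ell_1$-closure of $M_\iy(y)$ is $\{x\in P_\iy:\|x\|_p\leq\|y\|_p\text{ for all }p>1\}$.
\end{theo}

\begin{proof}
The norms $\|\cdot\|_p$ are monotone for $\prec$, multiplicative for $\otimes$ and continuous on $\ell_1$. This gives one inclusion.

For the other we use, as in \cite{an}, the measures $\mu_x=\sum_{x_i>0}x_i\delta_{\log x_i}$, which satisfy $\mu_{x\otimes y}=\mu_x*\mu_y$. The implication $\mu_x\sle\mu_y\Rightarrow x\prec y$ of \cite[Lemma 4.3]{an} remains true in $P_\iy$. Indeed, the sum of the $k$ largest coordinates of $x$ equals
\[ \inf_{r>0}\Big(kr+\sum_i(x_i-r)^+\Big)=\inf_{r>0}\Big(kr+\int(1-re^{-t})^+d\mu_x(t)\Big), \]
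and the integrand is non-decreasing in $t$.

Let $\|x\|_p\leq\|y\|_p$ for all $p>1$, and let $0<\e<1$. On $(-\iy,0)$, the function $\psi(t)=F_{\mu_y}(t+1)+1/|t|$ is increasing and tends to $0$ at $-\iy$. Choose negative numbers $t_k$, $k\geq1$, decreasing to $-\iy$, with $\psi(t_k)\leq\e2^{-k}$. Let $w\in P_\iy$ be made of finite blocks, the $k$-th of which has total mass $2^{-k}$ and coordinates at most $\exp(t_{k+1})$. Then $\e F_{\mu_w}\geq\psi$ on $(-\iy,t_1]$. Let $z\in P_\iy$ be a sequence listing the coordinates of $(1-\e)x$ and those of $\e\,y\otimes w$. As $\e y_iw_j\leq w_j$, we obtain
\begin{equation}\label{tail}
F_{\mu_z}(t)\geq\e F_{\mu_w}(t)\geq F_{\mu_y}(t+1)+1/|t|\qquad(t\leq t_1).
\end{equation}

We check the hypotheses of Corollary \ref{gap} for $(\mu_z,\mu_y)$. For small $u$ we have $q_{\mu_z}(u)\leq q_{\mu_y}(u)-1$. This follows from \eqref{tail} if $\min\mu_y=-\iy$, and from $\min\mu_z=-\iy$ otherwise. Since $\|x\|_\iy\leq\|y\|_\iy$, we also have $\max\mu_z<\max\mu_y$. So \eqref{eq-gap} holds. For $\lambda\leq0$, \eqref{tail} gives $L_{\mu_z,\mu_y}(\lambda)=+\iy$. For $\lambda>0$ and $p=1+\lambda$,
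\[ \lambda L_{\mu_z,\mu_y}(\lambda)=\|y\|_p^p-\|z\|_p^p\geq\big(1-(1-\e)^p-\e^p\big)\|y\|_p^p>0. \]
Hence $z^{\otimes n}\prec y^{\otimes n}$ for all large $n$.

Finally, choose $m$ with $\sum_{i>m}x_i\leq\e$, and order the coordinates of $z$ so that $z_i=(1-\e)x_i$ for $i\leq m$. Then $\|z-x\|_1\leq4\e$, and $\e$ is arbitrary.
\end{proof}

\end{document}
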